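# A short proof of a corrected blame theorem for soft contract verification

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft contract verification runs a module on unknown values, including unknown functions, and accepts it if no path blames it. The main theorem of Nguyễn, Tobin-Hochstadt and Van Horn asserts that an accepted module is never blamed, whatever code the other parties supply. We give a short proof for their pure calculus with first-class dependent contracts. It covers their verification semantics, with or without function summaries, over any sound prover.

The theorem is false for the rules as printed, as we show by example, so we make two corrections. An unknown function must be able to exercise a function contract that it receives. A summary must be renamed consistently when it is reused, and may only be weakened when it is widened.

The proof consists of one inductive definition and one induction on the length of a concrete run. It needs no approximation relation, no canonical form for unknown functions, and no separate completeness theorem for the demonic context.

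## Prior publications

The calculus and the theorem come from "Higher-order symbolic execution for contract verification and refutation" (Nguyễn et al. 2015), which we call NTV. The result in question is NTV's Theorem 3, and all references to NTV are to the arXiv text. We do not reprove its theorems on counterexample generation.

## 1 Blame in the presence of unknown code

A higher-order contract monitors the values that cross a module boundary and names a guilty party when a check fails (Findler and Felleisen 2002). A verifier that shows a module is never guilty licenses the removal of checks, so much depends on its soundness theorem.

The hard case is a call $(L\ V)$ to an unknown function $L$. The verifier explores two kinds of branch. In the *success* branch, the call returns a fresh unknown and $V$ is forgotten. In the *havoc* branch, $V$ is applied to a fresh unknown. A real function can do much more: it can keep $V$ in a closure, hand it back later, or apply it to another escaped value. In general, no single symbolic path follows such a run.

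NTV's argument uses an approximation relation between terms, a translation of functions into canonical form, a lemma about havoc, and a second approximation relation for summaries. Ten lemmas in an appendix support it. We replace this apparatus with two observations.

- *The proof can change sides.* Every function hidden behind an unknown is visible code in some symbolic state, where havoc applies it to a fresh unknown. When the concrete run calls the function, we move to that state and read the fresh unknown as the actual argument. When it returns, we move back.
- *Other people's code is already verified.* Code that does not carry the label $H$ cannot blame $H$ when run symbolically, unless it refers to $H$. The verifier has explored such a reference already. The adversary can therefore be handled by the same induction as the module.

**What is proved:** Assume a sound prover and the two corrections above. If the verification semantics of NTV §3.8 never blames a module $H$, then neither does any concrete completion of the program by code belonging to other parties (Theorem 1). That code may be recursive, may diverge, may build contracts, and may refer to any module.

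**What cannot be proved:** The printed rules accept modules that can be blamed (§2.2, §2.3). The theorem also fails if verification is taken to use the bug-finding rule of NTV §3.2.3 (§2.4).

## 2 Worked examples

We illustrate the proof first and then give the counterexamples. Write `any` for `λ_.1`. The expression `(0 0)` blames the module in which it is written. Here and below, we read evident misprints as intended. In particular, in NTV's Figure 3 a true equality returns 1, and a failed test records the negated predicate.

### 2.1 Changing sides

Suppose a module evaluates `((L f) g)`, where

```
f = λk. if (proc? k) (k 0) 0
g = λx. if (int? x) (add1 x) 0
```

If `L` is the identity, the concrete run applies `f` to `g`. No symbolic path does so. However, one havoc branch applies `f` to a fresh unknown, which we may read as `g`. On that branch `(k 0)` is an unknown call. Another havoc branch applies `g` to a fresh unknown, which we may read as `0`. Each piece of the concrete run is thus an instance of a piece of some symbolic path.

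### 2.2 Contracts that escape

```
(module H any (any → λ_.(0 0)))
(module G (any → λc.c) λ_.λ_.0)
(module u any L)
(u 0)
```

Module `H` exports a function contract with a faulty range. Module `G` uses its argument as the contract on its result. If `L` is `λ_.((G H) 0)`, the faulty range runs and `H` is blamed.

Symbolically, the only reference to `H` is the verifier's initial probe, which passes the contract to an unknown function. The printed rules can discard it, misapply it as a function (blaming the unknown party), or store it as a table key. None installs it in a monitor, so `(0 0)` never runs and `H` is accepted. Our first correction lets havoc open a function contract.

### 2.3 Summaries that are not renamed

```
(module u (any → λ_.any) L)
(module H (any → λ_.any) λx. if x (if (H (u 0)) 1 (0 0)) x)
(H L′)
```

With `λ_.0` for `L` and `1` for `L′`, the recursive call returns 0 and `H` is blamed.

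Symbolically, let $L_o$ be the outer argument and $L_n$ the recursive one. Both have the refinement `any` on entry, so NTV's Figure 7 answers the recursive call from the summary. The base case has recorded the result $L_o$, which the rule inserts without renaming it to $L_n$. The caller knows that $L_o$ is nonzero, and so returns 1. Reusing the result 1 gives 1 again, and `H` is accepted. Our second correction applies the renaming throughout.

### 2.4 The bug-finding rule

Let `Ω` diverge, and put `pᵢ = λy. if y i Ω` and `q = λy. if y Ω 0`.

```
(module u (any → λ_.(any → λ_.any)) L)
(module H any λ_. let a = ((u p₀) 1), b = ((u p₁) 1), c = ((u q) 0)
                  in if a 0 (if b (0 0) 0))
(H 0)
```

If `L` is the identity, `H` is blamed. NTV's rule *Apply-Unknown* gives an unknown function three remembered choices for a functional argument: probe it at a fixed unknown, delay, or ignore it. On any one path, the three calls therefore pass through the same delays and end in the same choice.

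If they probe, they do so at the same unknown. The return of `p₀` makes that unknown nonzero, so `q` diverges. If they ignore the argument, `a` and `b` come from the same table entry and are the same address. In neither case is `(0 0)` reached. So this rule does not support the blame theorem, nor relative completeness as printed.

## 3 The calculus and its blame theorem

### 3.1 Syntax

$$
\begin{array}{lrcl}
\text{Programs} & P &::=& \overrightarrow{(\mathsf{module}\ K\ V_c\ V)}\ \ E\\
\text{Expressions} & E,C &::=& A \mid X \mid K^\ell \mid (E\ E)^\ell \mid (O\ \vec E)^\ell \mid \mathsf{if}\ E\ E\ E \mid C\to V\\
&&\mid& \mathsf{mon}^{p,q}_s(C,E) \mid \mathsf{assume}(V,V)\\
\text{Answers} & A &::=& V \mid \mathsf{blame}^\ell\\
\text{Values} & V &::=& n \mid \lambda X.E \mid V\to V \mid L\\
\text{Contexts} & \mathcal E &::=& [\,] \mid \mathcal E\ E \mid V\ \mathcal E \mid O\ \vec V\,\mathcal E\,\vec E \mid \mathsf{if}\ \mathcal E\ E\ E\\
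&&\mid& \mathsf{mon}(\mathcal E,E) \mid \mathsf{mon}(V,\mathcal E) \mid \mathcal E\to V
\end{array}
$$

Labels $\ell,p,q,s$ are module names or $\dagger$. Addresses $L$ stand for unknown values, and a term without addresses is *concrete*. Operations return integers, with 0 as false. They are arithmetic, integer comparisons, and the predicates `zero?`, `int?`, `proc?` and `dep?`. The last recognizes function contracts $V_1\to V_2$.

Source code contains no $\mathsf{mon}$, $\mathsf{assume}$ or $\mathsf{blame}$, and has an abstraction to the right of each arrow. It is labelled with its enclosing module, or with $\dagger$ at top level.

A *redex* has one of the forms $(V\ V')$, $(O\ \vec V)$, $\mathsf{if}\ V\ E\ E'$, $K^\ell$, $\mathsf{mon}(V,V')$ or $\mathsf{assume}(V,V')$. A closed non-value decomposes uniquely as a context around a redex or a blame.

Fix a program $P$ and a module $H$ whose body is not an address. An expression is *foreign* if none of its labels is $H$. It may still contain references $H^\ell$ with $\ell\ne H$.

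An *instance* of $P$ is a program $Q=\rho P$, where $\rho$ replaces each address by a closed, concrete, foreign source value. Foreignness says only that the missing code is not charged to $H$. It holds automatically for the body of another module. Addresses occurring in the module definitions of $P$ are called *global*.

### 3.2 Concrete semantics

The following rules apply in any evaluation context. In the rules for references, $(\mathsf{module}\ K\ V_c\ V)$ is the definition of $K$.

$$
\begin{array}{rcll}
((\lambda X.E)\ V) &\longmapsto& [V/X]E\\
(V\ V')^\ell &\longmapsto& \mathsf{blame}^\ell & \text{if not } \mathtt{proc?}(V)\\
(O\ \vec V)^\ell &\longmapsto& \text{the result of } O & \text{if its precondition holds}\\
(O\ \vec V)^\ell &\longmapsto& \mathsf{blame}^\ell & \text{otherwise}\\
\mathsf{if}\ V\ E_1\ E_2 &\longmapsto& E_1 & \text{if not } \mathtt{zero?}(V)\\
\mathsf{if}\ V\ E_1\ E_2 &\longmapsto& E_2 & \text{if } \mathtt{zero?}(V)\\
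K^K &\longmapsto& V\\
K^\ell &\longmapsto& \mathsf{mon}^{K,\ell}_K(V_c,V) & \text{if } \ell\ne K\\
\mathsf{mon}^{p,q}_s(V_c,V) &\longmapsto& \mathsf{if}\ (V_c\ V)^s\ \mathsf{assume}(V,V_c)\ \mathsf{blame}^p & \text{if not } \mathtt{dep?}(V_c)\\
\mathsf{mon}^{p,q}_s(V_c,V) &\longmapsto& \mathsf{blame}^p & \text{if } \mathtt{dep?}(V_c), \text{ not } \mathtt{proc?}(V)\\
\mathsf{mon}^{p,q}_s(V_1\to V_2,V) &\longmapsto& \lambda X.\mathsf{mon}^{p,q}_s\big((V_2\ X)^\dagger,(V\ \mathsf{mon}^{q,p}_s(V_1,X))^\dagger\big) & \text{if } \mathtt{proc?}(V)\\
\mathsf{assume}(V,V_c) &\longmapsto& V & \text{if } V \text{ satisfies } V_c
\end{array}
$$

In addition, a whole term $\mathcal E[\mathsf{blame}^\ell]$ with $\mathcal E\neq[\,]$ steps to $\mathsf{blame}^\ell$. A precondition is a sequence of tests, such as `int?` on each operand. A value $V$ *satisfies* $V_c$ if $(V_c\ V)$ evaluates to a value other than 0, and *fails* $V_c$ if it evaluates to 0. Reduction is deterministic.

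The presentation differs from NTV's in three ways, none of which affects whether $H$ is blamed.

1. The range of a contract is applied to $X$, where NTV inlines it. This adds one forced $\beta$-step, both here and in the symbolic semantics.
2. The rule for $\mathsf{assume}$ has a side condition. It always holds in a run of source code, because the form is reached only after that very check has succeeded.
3. We omit the second label of a blame. We also identify concrete terms that differ only in which labels other than $H$ occur outside references. Reduction copies these labels and never inspects them.

### 3.3 Symbolic semantics

A *heap* $\Sigma$ is a finite set of addresses, including the global ones, with a finite set of *facts* about them. A fact has the form $V:V_c$ or $L=L_1\to L_2$. A *state* $\langle E,\Sigma\rangle$ pairs a closed expression with a heap containing its addresses. Fresh addresses are added to the heap when they are introduced.

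Given an instance $\rho P$, a *model* of $\Sigma$ is a map $\sigma$ from its addresses to closed concrete values such that:

- $\sigma$ agrees with $\rho$ on global addresses;
- $\sigma V$ satisfies $\sigma V_c$ for each fact $V:V_c$;
- $\sigma L=\sigma L_1\to\sigma L_2$ for each fact $L=L_1\to L_2$.

Models act on terms by substitution.

**The prover:** Asked about $V:V_c$ in $\Sigma$, a prover answers ✓, ✗ or ?. It is *sound* if, for every instance and model $\sigma$, the answer ✓ implies that $\sigma V$ satisfies $\sigma V_c$, and ✗ implies that $\sigma V$ fails $\sigma V_c$. This is the meaning NTV gives these answers, and we assume it throughout. Appendix A checks it for NTV's prover when arithmetic queries concern known integers.

**Tests:** To test $V$ against a predicate or integer comparison $T$, ask the prover. The answers ✓ and ✗ give outcomes 1 and 0 respectively. The answer ? gives both outcomes: outcome 1 records $V:T$, and outcome 0 records the negation. Recording $L:\mathtt{dep?}$ adds a fact $L=L_1\to L_2$ with $L_1,L_2$ fresh.

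**Ordinary rules:** States reduce by the rules of §3.2 over the modules of $P$, with side conditions decided by tests. There are four adjustments.

- Predicates and comparisons return the outcome of a test. Arithmetic with an unknown operand returns a fresh address, recorded to be an integer equal to the result.
- A monitor whose contract is an address $L$ passing `dep?` takes its components from a fact $L=L_1\to L_2$. Such a fact is recorded first if none is present.
- A flat monitor steps directly to $V$ or to $\mathsf{blame}^p$ when the prover answers ✓ or ✗ for $V:V_c$.
- The form $\mathsf{assume}(V,V_c)$ steps to $V$ unconditionally and records $V:V_c$.

An implementation may keep fewer facts, as NTV's does. This only enlarges the set of models and affects none of our arguments.

**Unknown functions:** When the test $\mathtt{proc?}(L)$ has outcome 1, the following steps are available. The address $L'$ is fresh and the new applications are labelled $\dagger$.

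$$
\begin{array}{rcll}
(L\ V) &\longmapsto& L' & \textit{Success}\\
(L\ V) &\longmapsto& (L\ (V\ L')) & \textit{Havoc}\\
(L\ (V_1\to V_2)) &\longmapsto& (L\ V_i),\quad i=1,2 & \textit{Open}
\end{array}
$$

The first two rules are those of NTV §3.8.1. The third is our first correction.

### 3.4 Running a program

Let $P$ have modules $K_1,\dots,K_r$ and main expression $E$. The initial state has no facts, and its expression is

$$(\lambda\_.E)\ \ \mathit{amb}\{1,\ (L_h\ K_1^\dagger),\dots,(L_h\ K_r^\dagger)\}.$$

Here $L_h$ is fresh, and $\mathit{amb}$ chooses an alternative by nested conditionals on fresh addresses. We write $\mathit{eval}(P)$ for the set of reachable states.

### 3.5 Soundness

Fix an instance $\rho P$. A redex $(L\ V)$ is an *unknown call* under $\sigma$ if $\sigma L$ is an abstraction. At every other redex, symbolic execution can follow the concrete step.

*Lemma 1 (One step)*

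Let $\sigma$ be a model of $\Sigma$.

(a) If a test instantiated by $\sigma$ has outcome $b$, then the symbolic test offers outcome $b$, and the resulting heap has a model $\sigma'\supseteq\sigma$. Unless the test is `dep?`, we have $\sigma'=\sigma$.

(b) If a redex $R$ is not an unknown call and $\sigma R$ can step, then $\langle R,\Sigma\rangle\longmapsto\langle E',\Sigma'\rangle$ and $\sigma R\longmapsto^+\sigma'E'$ for some $E'$, $\Sigma'$ and model $\sigma'\supseteq\sigma$ of $\Sigma'$.

In both parts, each new address denotes an integer or a component of a function contract in the range of $\sigma$.

The proof is an inspection of the rules and appears in Appendix A.

**Two sets of states:** Let $\mathcal S=\mathit{eval}(P)$, and suppose it has no state with expression $\mathsf{blame}^H$. Let $\mathcal F$ be the set of *all* states with a foreign expression. Neither set contains a state $\langle\mathcal E[\mathsf{blame}^H],\Sigma\rangle$.

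The set $\mathcal S$ is closed under reduction. The set $\mathcal F$ is closed under every step except the reduction of a reference to $H$. Indeed, every other step produces only the label $\dagger$, labels of the redex, and labels of a module other than $H$.

*Definition 1 (Harmless values)*

The *harmless* values are the least set of closed concrete values satisfying the two clauses below. A model is *harmless* if all its values are.

1. Every closed concrete foreign value is harmless.
2. Suppose $\langle\mathcal E[(L\ U)],\Sigma\rangle\in\mathcal S\cup\mathcal F$, where $U$ is a value other than an address. If $\sigma$ is a harmless model of $\Sigma$ and $\sigma L$ is an abstraction, then $\sigma U$ is harmless.

We call the state and model in clause 2 a *witness* for $\sigma U$.

*Lemma 2 (Witnesses)*

(a) If $\langle\mathcal E[(L\ V)],\Sigma\rangle\in\mathcal S\cup\mathcal F$ and $(L\ V)$ is an unknown call under a harmless model $\sigma$ of $\Sigma$, then $\sigma V$ is harmless.

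(b) Every harmless value has a witness.

(c) Both components of a harmless function contract are harmless. Hence the extensions in Lemma 1 preserve harmlessness.

(d) Some state $\langle\mathcal E_H[(L_h\ H^\dagger)],\Sigma_H\rangle\in\mathcal S$ has a harmless model that sends $L_h$ to an abstraction.

These facts follow by unfolding the definition (Appendix A). The next lemma is the heart of the proof.

*Lemma 3 (Following a concrete run)*

Let $\mathcal T$ be $\mathcal S$ or $\mathcal F$. Suppose that $\langle\mathcal E[E],\Sigma\rangle\in\mathcal T$, that $\sigma$ is a harmless model of $\Sigma$, and that $\sigma E\longmapsto^n A$ for an answer $A$. Then $A\ne\mathsf{blame}^H$. If $A$ is a value, there are a state $\langle\mathcal E[V],\Sigma'\rangle\in\mathcal T$ and a harmless model $\sigma'\supseteq\sigma$ of $\Sigma'$ with $\sigma'V=A$.

*Proof*

We use strong induction on $n$, for both choices of $\mathcal T$ at once. For each $n$ we establish the following cases in order, so a later case may use an earlier one at the same $n$.

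**Case 1: $E$ is a redex not covered by Case 2 or 3.** Lemma 1(b) gives a successor $\langle\mathcal E[E'],\Sigma'\rangle$, which lies in $\mathcal T$, and a model $\sigma'$, which is harmless. By determinism, $\sigma'E'$ reaches $A$ in fewer than $n$ steps. Apply the induction hypothesis.

**Case 2: $E=(L\ V)$ is an unknown call.** The argument $\sigma V$ is harmless by Lemma 2(a). The function $\sigma L$ is harmless too, so it has a witness

$$\langle\mathcal E_1[(L_1\ U)],\Sigma_1\rangle\in\mathcal T_1,\qquad \sigma_1U=\sigma L,$$

where $\mathcal T_1$ is $\mathcal S$ or $\mathcal F$. Since $U$ is not an address, it is an abstraction. By Lemma 1(a) and *Havoc*, $\mathcal T_1$ contains a state with expression

$$\mathcal E_1[(L_1\ (U\ L'))]$$

and harmless model $\sigma_1[L'\mapsto\sigma V]$.

Under this model, $(U\ L')$ is the application of $\sigma L$ to $\sigma V$, which reaches $A$ in $n$ steps. It is a $\beta$-redex, so Case 1 applies to it in the context $\mathcal E_1[(L_1\ [\,])]$. Thus $A\ne\mathsf{blame}^H$.

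If $A$ is a value, Case 1 also gives a state of $\mathcal T_1$ with expression $\mathcal E_1[(L_1\ V_1)]$ and a harmless model that extends $\sigma_1$ and sends $V_1$ to $A$. By Lemma 2(a), $A$ is harmless. Now return to the original state. By Lemma 1(a) and *Success*, $\mathcal T$ contains a state with expression $\mathcal E[L'']$ for a fresh $L''$. The required model is $\sigma[L''\mapsto A]$.

**Case 3: $\mathcal T=\mathcal F$ and $E=H^\ell$.** Here $\ell\ne H$, so $H^\ell$ and $H^\dagger$ step to the same concrete term. Apply Case 1, in $\mathcal S$, to the redex $H^\dagger$ of the state in Lemma 2(d). It shows that $A\ne\mathsf{blame}^H$.

If $A$ is a value, the resulting state passes it to $L_h$, so it is harmless by Lemma 2(a). Add a fresh address $L'$ to $\Sigma$. The expression $\mathcal E[L']$ is foreign, so it forms a state of $\mathcal F$ with this heap. The required model is $\sigma[L'\mapsto A]$.

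**Case 4: $E$ is not a redex.** If $E$ is a value, there is nothing to prove. If $E=\mathcal E'[\mathsf{blame}^\ell]$, then $A=\mathsf{blame}^\ell$, and $\ell\ne H$ because the state is in $\mathcal T$.

Otherwise $E=\mathcal E'[R]$ for a redex $R$. Substitution preserves this decomposition, so $\sigma R$ evaluates to an answer $B$ in $m$ steps, where $1\le m\le n$. We already have the lemma for $R$ in the context $\mathcal E[\mathcal E']$.

If $B$ is a blame, then $A=B\ne\mathsf{blame}^H$. If $B$ is a value, we obtain a state of $\mathcal T$ with expression $\mathcal E[\mathcal E'[V]]$ and a harmless model $\sigma'\supseteq\sigma$ with $\sigma'V=B$. Then $\sigma'(\mathcal E'[V])$ reaches $A$ in $n-m$ steps, and the induction hypothesis finishes the proof. □

### 3.6 Function summaries

Lemma 3 says that the result of a concrete call is among the results of the symbolic call. This is the property that a summary needs, so the same induction handles summarization.

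We add evaluation frames $\mathsf{rt}_\kappa[\,]$, which never occur inside values. A *key* $\kappa$ pairs a call with a heap. A pair $\langle V',\Sigma'\rangle$ *widens* $\langle V,\Sigma\rangle$ if, for every instance, each model $\sigma$ of $\Sigma$ extends to a model $\sigma'$ of $\Sigma'$ such that $\sigma'V'=\sigma V$ and the new addresses denote integers.

Widenings compose. They include doing nothing, forgetting facts, and replacing an integer by an unknown integer. The last is the only change that NTV's operator $\oplus$ makes to values of this calculus.

*Definition 2 (Exploration)*

An *exploration* of $P$ is a set $\mathcal S$ of states together with a table $M$ from keys to sets of value–heap pairs. The set contains the initial state and is closed under all symbolic rules other than $\beta$. It also meets two further conditions.

**Returns.** For each $\langle\mathcal E[\mathsf{rt}_\kappa V],\Sigma\rangle\in\mathcal S$, some widening $\langle V',\Sigma'\rangle$ of $\langle V,\Sigma\rangle$ belongs to $M(\kappa)$ and has $\langle\mathcal E[V'],\Sigma'\rangle\in\mathcal S$.

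**Calls.** Each $\langle\mathcal E[((\lambda X.B)\ V)],\Sigma\rangle\in\mathcal S$ is treated in at least one of three ways.

- *Step.* Its $\beta$-successor is in $\mathcal S$.
- *Enter.* For some widening $\langle V',\Sigma'\rangle$ of $\langle V,\Sigma\rangle$, the state $\langle\mathcal E[\mathsf{rt}_\kappa\,[V'/X]B],\Sigma'\rangle$ is in $\mathcal S$, where $\kappa=\langle((\lambda X.B)\ V'),\Sigma'\rangle$. We then say that $\kappa$ is *entered*.
- *Reuse.* There are an entered key $\kappa=\langle E_0,\Sigma_0\rangle$ and a map $F$ from the addresses of $\Sigma_0$ to those of $\Sigma$, fixing global addresses, such that:
  - $FE_0=((\lambda X.B)\ V)$;
  - every fact of $F\Sigma_0$ belongs to $\Sigma$ or is proved from it;
  - for each $\langle V_a,\Sigma_a\rangle\in M(\kappa)$, the state $\langle\mathcal E[F'V_a],\ \Sigma\cup F'\Sigma_a\rangle$ is in $\mathcal S$, where $F'$ extends $F$ by sending the other addresses of $\Sigma_a$ to distinct fresh addresses.

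The set $\mathit{eval}(P)$ is an exploration that always uses *Step*. In NTV's Figure 7, the first two rules correspond to *Enter*, the third and sixth to *Reuse*, and the fourth and fifth to *Returns*. The table of waiting contexts there implements "for each entry of $M(\kappa)$". The $\mathsf{blur}$ frames select the widening used on return, and we erase them.

Our second correction lies in the conditions above. The renaming applies to the result and to all facts of the earlier heap, and a heap update on return must be a widening.

*Lemma 4 (Summaries)*

Lemmas 2 and 3 hold when $\mathcal S$ is any exploration without $\mathsf{blame}^H$. In Lemma 3, frames may occur in $\mathcal E$ but not in $E$.

Only the $\beta$-redexes of Case 1 need a new argument, which is given in Appendix A.

*Definition 3 (Verified module)*

The module $H$ is *verified in* $P$ if $\mathit{eval}(P)$, or some other exploration of $P$, has no state with expression $\mathsf{blame}^H$.

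*Theorem 1 (Blame theorem, corrected)*

Suppose $H$ is verified in $P$, using a sound prover and the corrected rules of §3.3 and §3.6. Then no instance $Q$ of $P$ evaluates to $\mathsf{blame}^H$. This remains true if the main expression of $Q$ is replaced by any closed, concrete, foreign source expression.

*Proof*

Let $Q=\rho P$, and let $E$ be the main expression, which is concrete and foreign. Let $\Sigma$ consist of the global addresses and no facts. Then $\langle E,\Sigma\rangle\in\mathcal F$, and $\rho$ restricts to a harmless model of $\Sigma$. By Lemmas 3 and 4, $E$ does not evaluate to $\mathsf{blame}^H$. □

## 4 Scope and limitations

The last sentence of Theorem 1 covers every concrete client, including every instantiation of the probes that NTV places before the main expression. NTV also allows prover shortcuts in concrete runs. With a sound prover these abbreviate ordinary steps, so they produce no further blame.

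If symbolic execution never passes a literal function contract to an unknown function, *Open* never fires. For such programs the theorem holds for the rules of NTV §3.8.1 without any added rule.

The proof relies on purity: a witness remains usable however much later the function is called. Like NTV's theorem, ours does not promise that exploration terminates. We do not treat the pairs and inductive value sets that NTV sketches for an extended language. Our counterexamples concern the printed calculus, and we make no claim about the implementation.

## 5 Related work

**Soft contract verification:** Tobin-Hochstadt and Van Horn (2012) introduced havoc for higher-order contracts. Their proof combines an approximation-preserving simulation with a separate completeness result for havoc. Nguyễn et al. (2014, 2015) add heaps, first-class contracts and summaries. The calculus and theorem studied here are theirs.

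The closest later proof is the mechanized one of Nguyễn et al. (2018), on which Moy et al. (2021) rely. It also uses an approximation relation. Its semantics tracks escaped functions and may run any of them whenever control reaches unknown code. That design supports mutable state, which we do not handle. Our proof applies to the simpler havoc rule, which sees only the current argument, and it relates concrete and symbolic terms by substitution alone.

**Complete symbolic execution:** Lin and Tzevelekos (2020) obtain soundness and completeness for higher-order libraries through game semantics. You et al. (2021) prove relative completeness of concolic testing using canonical functions that may call or return variables in scope. Both address completeness, which is a stronger goal than ours, for different systems.

**Robust safety:** Harmless values are close in purpose to the low-integrity values of Swasey et al. (2017); see also Sammler et al. (2020). The idea that adversarial code passes the analysis for trivial reasons goes back to the typing of opponents in security protocols (Abadi 1999; Gordon and Jeffrey 2001). Breaking a higher-order circularity by counting steps is familiar from Appel and McAllester (2001). Our contribution is to define the safe values directly from the verifier's states, so that one lemma serves for both module and adversary.

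**Lifting and summaries:** Lemma 1 is the classical commutation of symbolic execution with instantiation (King 1976), treated generically by Voogd et al. (2026). Procedure summaries go back to Sharir and Pnueli (1981). The memo tables used by NTV follow Johnson and Van Horn (2014).

## 6 Conclusions and perspective

After two corrections, the blame theorem for pure soft contract verification follows from a single induction on concrete runs. The proof follows each function on a path where its code is visible, and treats its caller's values as unknown. It also suggests a check for extensions of the language: whenever some construct can extract a component from a value, Lemma 2(c) requires havoc to expose that component.

## A Proofs

*Proof of Lemma 1*

Recording a fact that is true under $\sigma$ leaves $\sigma$ a model. The only exception is $L:\mathtt{dep?}$, where we extend $\sigma$ by sending the two fresh addresses to the components of $\sigma L$.

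For (a), a sound prover cannot give the verdict opposite to $b$. So outcome $b$ is offered, and any fact that it records is true under $\sigma$.

For (b), use (a) to give each test its concrete outcome. This selects the symbolic counterpart of the concrete rule. In particular, if $\sigma R$ is a $\beta$-redex then so is $R$, because $R$ is not an unknown call. It remains to compare right-hand sides.

- For $\beta$, the values of $\sigma$ are closed, so $\sigma([V/X]E)=[\sigma V/X]\sigma E$.
- For references, $\sigma$ agrees with $\rho$ on the module definitions.
- For arithmetic with an unknown operand, send the fresh address to the concrete result. The recorded facts are then true.
- For a function monitor whose contract is an address, the fact $L=L_1\to L_2$ makes the symbolic components denote the concrete ones.
- For a prover shortcut, soundness says that the concrete check terminates with the predicted outcome. The concrete monitor therefore reaches $\sigma V$ or $\mathsf{blame}^p$ accordingly, in at least one step.
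- For $\mathsf{assume}$, the recorded fact is the side condition of the concrete step.

In every other case, applying $\sigma$ to the symbolic right-hand side gives the concrete one directly. □

*Proof of Lemma 2*

(a) If $V$ is an address, then $\sigma V$ is harmless because $\sigma$ is. Otherwise use clause 2 of Definition 1.

(b) Only values $W$ from clause 1 need attention. Take the foreign expression $(L\ W)^\dagger$, with a heap consisting of the global addresses, a fresh $L$, and no facts. Interpret the global addresses by $\rho$ and $L$ by $\lambda X.0$. This model is harmless by clause 1.

(c) In a witness for a function contract, $U$ has the form $V_1\to V_2$. By Lemma 1(a) and *Open*, the same set contains states with expressions $\mathcal E[(L\ V_i)]$ and the same model. Apply (a). For the final claim, note that integers are harmless by clause 1.

(d) Extend $\rho$ by sending $L_h$ to $\lambda X.0$ and the selectors of $\mathit{amb}$ to integers that choose $(L_h\ H^\dagger)$. This is a harmless model of the initial heap. Follow the conditionals using Lemma 1(a). □

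*Proof of Lemma 4*

The proofs of Lemmas 2 and 3 use closure of $\mathcal S$ under $\beta$ only in Case 1 of Lemma 3. So let $\mathcal T=\mathcal S$, and let $E$ be a $\beta$-redex with $\sigma E\longmapsto^n A$. If the call is treated by *Step*, the earlier argument stands.

For the other two treatments, consider an entered key $\kappa=\langle E_0,\Sigma_0\rangle$ with $E_0=((\lambda X.B_0)\ V_0)$, and an entry state

$$\langle\mathcal E_0[\mathsf{rt}_\kappa\,[V_0/X]B_0],\Sigma_0\rangle\in\mathcal S.$$

Suppose $\tau$ is a harmless model of $\Sigma_0$ with $\tau E_0=\sigma E$. Then $\tau([V_0/X]B_0)$ reaches $A$ in $n-1$ steps. The induction hypothesis, applied in the context $\mathcal E_0[\mathsf{rt}_\kappa[\,]]$, gives $A\ne\mathsf{blame}^H$. If $A$ is a value, the induction hypothesis followed by *Returns* gives

$$\langle V_a,\Sigma_a\rangle\in M(\kappa),\qquad \langle\mathcal E_0[V_a],\Sigma_a\rangle\in\mathcal S,\qquad \tau'V_a=A$$

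for a harmless model $\tau'\supseteq\tau$ of $\Sigma_a$. It remains to choose $\tau$ and produce the required state.

- *Enter.* Take $\mathcal E_0=\mathcal E$, and let $\tau$ be the extension of $\sigma$ supplied by the widening. The displayed state and $\tau'$ are as required.
- *Reuse.* Take $\tau=\sigma\circ F$. It is a model of $\Sigma_0$, because $F$ fixes global addresses and the facts of $F\Sigma_0$ are true under $\sigma$. It is harmless, and $\tau E_0=\sigma E$. If $A$ is a value, extend $\sigma$ to $\sigma'$ by setting $\sigma'(F'L)=\tau'L$ for each address $L$ of $\Sigma_a$ outside $\Sigma_0$. Then $\sigma'\circ F'=\tau'$. Hence $\sigma'$ is a harmless model of $\Sigma\cup F'\Sigma_a$ and $\sigma'(F'V_a)=A$. The required state is the one supplied by *Reuse*. □

*Soundness of NTV's prover*

The rules of NTV's Figure 4 use only the following facts, each true in every model.

- Recorded facts hold.
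- Integers, abstractions and function contracts satisfy their own type predicate and fail the other two.
- The predicate `zero?` holds of the integer 0 and fails on every other value.
- A value satisfies $\lambda X.(\mathtt{zero?}\ E)$ exactly when it fails $\lambda X.E$, and fails it exactly when it satisfies $\lambda X.E$.

For the solver extension, every translated fact is an integer comparison that succeeds under the model. The model therefore satisfies the translated heap. If the operands of the query are known integers, the queried check terminates with the truth value of its formula. Unsatisfiability of the heap together with the negated query thus justifies ✓, and unsatisfiability together with the query justifies ✗. □
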